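# ON THE NUMBER OF VARIABLE METRIC PROXIMAL STEPS: A min{n, √n ln(1/ε)} LOWER BOUND FOR RANDOMIZED METHODS ON THE SIMPLEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal interior point methods access a nonsmooth convex function through its proximity operator in variable metrics, and leave the constraints to a barrier. We ask whether calls can be saved by using other metrics, by randomizing, or by moving some constraints into the proximal step. We study minimization over the simplex of $\mathbb R^n$, with initial gap at most one, for large $n$ and small accuracy $\varepsilon$. Every randomized method needs $\Omega(\min\{n,\sqrt n\ln(1/\varepsilon)\})$ calls. This holds even if each call uses an arbitrary positive definite metric and handles exactly $\sqrt n$ linear constraints, chosen adaptively. For $\varepsilon\ge e^{-\sqrt n}$, a deterministic proximal barrier method matches the bound up to an absolute constant.

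***Index Terms***— Convex optimization, Interior point methods, Proximal algorithms, Variable metric, Oracle complexity.

## 1. INTRODUCTION

The PIPA algorithm of Corbineau, Chouzenoux and Pesquet [1] combines a logarithmic barrier with forward-backward steps. Its expensive operation is the proximity operator of the nonsmooth term $f$, computed in a metric which may change at every iteration. For a barrier with parameter $\nu$, the proximal path-following methods of Tran-Dinh, Kyrillidis and Cevher [2, 3] use $O(\sqrt\nu\ln(\nu/\varepsilon))$ such operations. The design of PIPA leaves two choices open: the metrics, and the division of the constraints between the barrier and the proximal step. It is natural to ask how much can be gained by making these choices optimally.

Existing lower bounds do not answer this question. Those for interior point methods concern algorithms which follow a central path [4, 5]. Those for proximal oracles use a fixed geometry: Euclidean steps in [6], Euclidean balls in [7], and $\ell_p$ steps with zero-respecting algorithms in [8]. The recent bounds in [9] concern weakened proximal oracles. Variable metrics raise a specific difficulty. A non-diagonal metric can couple any part of $f$ which is already known with the part which is still hidden. The kinks discovered at low accuracy can then be used to imitate the constraints at high accuracy.

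In this paper we determine the order of the randomized complexity on the simplex, jointly in $n$ and $\varepsilon\ge e^{-\sqrt n}$. It is $\sqrt n\ln(1/\varepsilon)$, with no further logarithmic factor, and it is unchanged when each step may include any convex function of $\sqrt n$ linear forms. The new result is the lower bound. The upper bound is a variation on [2, 3]. Hiding a random chain behind margins is a classical idea [10, 6], and chains built from convex combinations of prescribed points appear in [11]. We couple a primal and a dual chain, and arrange that few of the old kinks can be active while the newest link is under attack.

The oracle model is described in Section 2. Section 3 presents the test functions and the complexity results, which are proved in Section 4.

## 2. PROBLEM FORMULATION

### 2.1. Notation and definitions

The letters $c,C$ denote positive absolute constants which may change from line to line. The canonical basis of $\mathbb R^n$ is $(e_i)$, and $\|x\|_A^2=\langle x,Ax\rangle$. Let $\Delta_k$ be the set of probability vectors indexed by $\{0,\dots,k\}$, padded with zeros when needed, and let $1_l$ be its $l$-th vertex. For a family $(p_l)$ of numbers, vectors or functions, we write $p_\alpha=\sum_l\alpha_lp_l$.

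### 2.2. Problem formulation

We consider the problem

$$\mathcal P_0:\quad \text{minimize } f(x)\quad\text{s.t.}\quad x\in\mathcal C=\Big\{x\in\mathbb R^n\ \Big|\ x\ge0,\ \sum_ix_i\le1\Big\}.$$

The set $\mathcal C$ is the abundance constraint on one pixel in [1]. The function $f:\mathbb R^n\to\mathbb R$ is convex and satisfies $f(x_c)-f^*\le1$, where $x_c$ is the barycenter of $\mathcal C$ and $f^*=\min_{\mathcal C}f$.

A *query of rank $m$* is a function $Q$ which is either the indicator function of a point, or

$$Q(x)=\tfrac12\|x-u\|_A^2+\psi(Lx).$$

Here $u\in\mathbb R^n$, $A\succ0$, $L\in\mathbb R^{m\times n}$, and $\psi\circ L$ is proper, convex and lower semicontinuous. The *answer* is $(x,f(x))$, where $x$ is the unique minimizer of $f+Q$.

Rank zero covers function evaluations and every trial point of PIPA. Rank $m$ also allows $m$ linear constraints, or their exact barrier, inside the step.

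A method chooses its queries adaptively, with unlimited computation and randomness. Let $T_m(n,\varepsilon)$ be the least number of queries with which some method returns, for every admissible $f$ and with probability at least $2/3$, a point $x\in\mathcal C$ such that $f(x)-f^*\le\varepsilon$.

Set $\mathcal G_Q=\{(x,s)\mid -s\in\partial Q(x)\}$. There exist a symmetric matrix $0\preceq N\preceq I$ and a subspace $V$ with $\dim V\le m+1$ such that, for all $(x,s)$ and $(x',s')$ in $\mathcal G_Q$,

$$\langle x-x',s-s'\rangle\le0,\qquad Nx+(I-N)s\in V.\tag{1}$$

For an evaluation, take $N=I$. Otherwise take $N=(I+A)^{-1}A$, and note that $\partial(\psi\circ L)$ takes its values in the range of $L^\top$.

## 3. PROPOSED TEST FUNCTIONS

Let $\Gamma\ge3$ be a large absolute constant, fixed in Section 4.5. Set

$$\lambda=\Gamma\big(n^{-1/2}+m/n\big),\qquad\rho_l=(1-\lambda)^l,\qquad\delta=1/100.$$

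**Condition 3.1.** *We have $\lambda\le1/2$, and $K$ is an integer with $1/\lambda\le K\le n/4$.*

Draw $K$ *pairs* $(i_r,j_r)_{0\le r<K}$ of coordinates, uniformly and without repetition of any coordinate. Let $q_r=\rho_r(e_{j_r}-e_{i_r})$ for $r<K$, and $q_K=0$. For $0\le l\le K$, define

$$p_l=3\sum_{r<l}\rho_re_{j_r}+q_l,\qquad w_l=3\sum_{r<l}\rho_re_{i_r}-q_l.$$

Among these vectors, only $p_K$ and $w_K$ are nonnegative.

Let $d_l$ be the largest power of two dividing $l$, with $d_0=\infty$, and let $\kappa_l=\frac14(1+1/d_l)$. Define a matrix $E$ by $E_{ll}=-\rho_l^2$ and, for $l<r$,

$$E_{lr}=-\kappa_l\rho_l^2-\tfrac14\rho_l\rho_r,\qquad E_{rl}=-(3-\kappa_l)\rho_l^2+\tfrac14\rho_l\rho_r.\tag{2}$$

Then $E_{lr}+E_{rl}=\langle p_l,w_r\rangle$, except in the case $l=r=K$, which is never used.

Let $\chi(t)=\min\{2,|t-1|-1\}$, let $\zeta$ run over $\{1,\frac12,\frac14,\dots\}$, and set

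$$h_l(z)=\delta\rho_l\sqrt{\rho_l^2+\|z\|^2},\qquad \xi_\zeta(\alpha)=\Big(\sum_l\alpha_l\,\chi(\rho_l/\zeta)\Big)^+,\qquad\Phi(\alpha)=\frac\delta2\sum_\zeta\zeta^2\xi_\zeta(\alpha)^2.$$

The function $\Phi$ is convex and $C^1$. On $\Delta_K$ we have $\xi_\zeta\le2$ and $0\le\Phi\le\delta$. Moreover $\Phi(1_K)\le\delta\rho_K^2$, since $\chi(t)>0$ only for $t>2$. Finally, let

$$\begin{aligned}\mathcal L(x,\alpha,y;\beta,z)={}&\langle w_\beta,x\rangle+\langle z,x-p_\alpha-y\rangle+\tfrac12\|y\|^2+h_\beta(y)-h_\alpha(z)\\&-\alpha^\top E\beta+\Phi(\alpha)-\Phi(\beta),\end{aligned}$$

$$f(x)=\inf_{\alpha\in\Delta_K,\ y\in\mathbb R^n}\ \sup_{\beta\in\Delta_{K-1},\ z\in\mathbb R^n}\mathcal L(x,\alpha,y;\beta,z).\tag{3}$$

The function $\mathcal L-\frac12\|y\|^2$ is convex in $(x,\alpha,y)$ and concave in $(\beta,z)$. Hence $f$ is convex. The choices $y=x-p_\alpha$ and $z=0$ show that it is finite. We minimize it over $\mathcal C'=(3/\lambda)\mathcal C$, which is allowed because the class of queries is invariant under scaling.

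The functions $h_l$ provide margins which hide the late pairs. The terms $\frac14\rho_l\rho_r$ and $\Phi$ enlarge these margins when a query reactivates early pairs. The offsets $\kappa_l$ make most early pairs costly to reactivate.

### 3.1. Complexity results

**Theorem 3.1.** *There exist absolute constants $c,C,\varepsilon_0,n_0>0$ such that, if $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $0\le m\le cn$, then*

*(i)* $\displaystyle T_m(n,\varepsilon)\ge c\min\Big\{n,\ \frac{n}{\sqrt n+m}\ln\frac1\varepsilon\Big\}$;

*(ii) $T_m(n,\varepsilon)\le C\sqrt n\ln(1/\varepsilon)$, and this is achieved by a deterministic method with strictly feasible iterates and queries of rank zero;*

*(iii) if in addition $m\le\sqrt n$ and $\varepsilon\ge e^{-\sqrt n}$, then $T_m(n,\varepsilon)=\Theta(\sqrt n\ln(1/\varepsilon))$.*

Item (iii) follows from the first two. The method in (ii) uses the trial points of PIPA with the Hessian metric, but with another damping rule and another barrier schedule.

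## 4. PROOFS

Condition 3.1 is assumed in Sections 4.1 to 4.5.

### 4.1. States

Let $k<K$. To a triple $(y,\alpha,\beta)\in\mathbb R^n\times\Delta_k\times\Delta_k$, associate

$$z=y+\nabla h_\beta(y),\qquad x=p_\alpha+y+\nabla h_\alpha(z),\qquad s=w_\beta+z.$$

Then $\nabla_y\mathcal L=\nabla_z\mathcal L=0$ and $s=\nabla_x\mathcal L$. Since the $h_l$ are radial,

$$x=p_\alpha+\tau y,\qquad s=w_\beta+\sigma y,\qquad\text{with }\sigma,\tau\in[1,1.02].$$

Set $a=-\nabla_\alpha\mathcal L$, $b=\nabla_\beta\mathcal L$, and $\phi_\alpha(t)=\delta\sum_\zeta\zeta^2\xi_\zeta(\alpha)\chi(t/\zeta)$. Then

$$\begin{aligned}a_l&=\sigma\langle p_l,y\rangle+h_l(\sigma y)+(E\beta)_l-\phi_\alpha(\rho_l),\\ b_l&=\tau\langle w_l,y\rangle+h_l(y)+(E\alpha)_l-\phi_\beta(\rho_l).\end{aligned}\tag{4}$$

Convexity-concavity gives, for any two triples,

$$\|y-y'\|^2\le\langle x-x',s-s'\rangle-\langle\alpha-\alpha',a-a'\rangle-\langle\beta-\beta',b-b'\rangle.\tag{5}$$

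We shall use the *symmetry*

$$(x,p,\alpha,a,\tau,i_r,N)\leftrightarrow(s,w,\beta,b,\sigma,j_r,I-N).$$

It preserves (1), (4) and (5), except for the argument of $h_l$ in (4). The estimates below only use that this argument has norm between $\|y\|$ and $2\|y\|$.

A triple is a *$k$-state for $Q$* if $(x,s)\in\mathcal G_Q$, $\alpha$ is supported on the maximizers of $(a_l)_{l\le k}$, and $\beta$ on those of $(b_l)_{l\le k}$. This notion involves only the pairs $0,\dots,k$. The state is *valid* if moreover $a_l\le a_k$ and $b_l\le b_k$ for $k<l\le K$.

**Lemma 4.1.**

*(i) Every query has a $k$-state. This remains true for arbitrary vectors $p_l,w_l$ and an arbitrary matrix $E$ in $\mathcal L$.*

*(ii) For a valid state, the answer to $Q$ is $(x,\mathcal L(x,\alpha,y;\beta,z))$. If moreover $x\ge0$, then $f(x)\ge\rho_K^2/5$.*

*(iii) We have $\min_{\mathcal C'}f\le0$ and $f(3x_c/\lambda)-\min_{\mathcal C'}f\le C_1$, for an absolute constant $C_1$.*

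*Proof.* (i) Fix $(\alpha,\beta)$. Both $\|\tau y\|$ and $\|\sigma y\|$ are continuous increasing functions of $\|y\|$. Thus $\tau y\mapsto\sigma y$ is the gradient of a radial convex function $\Theta$. The relation $(x,s)\in\mathcal G_Q$ means that $x$ minimizes $Q+\langle w_\beta,\cdot\rangle+\Theta(\cdot-p_\alpha)$. This determines $y$ uniquely. The solution is bounded as a function of $(\alpha,\beta)$ and has a closed graph, so it is continuous. The remaining requirements form a variational inequality for a continuous map on the compact convex set $\Delta_k\times\Delta_k$. Such an inequality has a solution [12].

(ii) The point $(\alpha,y;\beta,z)$ is a saddle point of $\mathcal L(x,\cdot)$, even when $\beta$ ranges over $\Delta_K$. Hence $f(x)=\mathcal L(x,\alpha,y;\beta,z)$. Convexity in $(x,\alpha,y)$ gives $s\in\partial f(x)$, so $x$ minimizes $f+Q$. If $x\ge0$, then $\langle w_K,x\rangle\ge0$, and

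$$f(x)\ge\mathcal L(x,\alpha,y;1_K,0)\ge\sum_l\alpha_l(-E_{lK}-\delta\rho_l^2)-\Phi(1_K)\ge(\tfrac14-2\delta)\rho_K^2.$$

(iii) The point $p_K$ lies in $\mathcal C'$. Taking $(\alpha,y)=(1_K,0)$ in (3) gives

$$f(p_K)\le\max_{r<K}(E_{rK}+\delta\rho_r^2)\le0.$$

Next, take $z=0$ and $\beta$ uniform on the first $\lceil1/\lambda\rceil$ indices. Then $\langle w_\beta,x\rangle\ge-3$ on $\mathcal C'$. Since $E$ has negative entries, $f\ge-4$ on $\mathcal C'$. At $x=3x_c/\lambda$ we have $\|x\|\le1$ and $\langle w_r,x\rangle\le1$ for all $r$. The choice $\alpha=1_0$, $y=x-p_0$ then gives $f(x)\le C$. ∎

### 4.2. A criterion for validity

Let $\operatorname{med}\alpha$ be the largest $t$ such that $\sum_{\rho_l\ge t}\alpha_l\ge\frac12$. Note that $\operatorname{med}\alpha\le2\rho_\alpha$. For a $k$-state, set

$$S_a=\|y\|+\rho_\beta+\operatorname{med}\alpha,\qquad S_b=\|y\|+\rho_\alpha+\operatorname{med}\beta,\qquad\gamma=\lambda/3200.$$

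Both $S_a$ and $S_b$ are at least $\rho_k$.

**Lemma 4.2.** *Write $(i,j)=(i_k,j_k)$ and $Y_r=|y_{i_r}|+|y_{j_r}|$. A $k$-state is valid if*

$$\sigma(2y_j+y_i)-\tfrac54\rho_k\beta_k\le\gamma S_a,\qquad\tau(2y_i+y_j)-\tfrac54\rho_k\alpha_k\le\gamma S_b,\tag{6}$$

$$6\sum_{k<r\le l}Y_r\le\gamma(l-k)\|y\|\qquad(k<l<K).\tag{7}$$

*Proof.* For almost every $t>0$,

$$-\delta\sum_\zeta\zeta\xi_\zeta(\alpha)\le\phi_\alpha'(t)\le4\delta t-\delta\sum_{\zeta>t}\zeta\xi_\zeta(\alpha).\tag{8}$$

The number $\zeta\in(\frac18\operatorname{med}\alpha,\frac14\operatorname{med}\alpha]$ satisfies $\xi_\zeta(\alpha)\ge\frac12$. Distinguishing whether or not $\operatorname{med}\alpha\ge8\rho_k$, we obtain

$$\phi_\alpha'(t)\le5\delta\rho_k-\tfrac\delta{16}\operatorname{med}\alpha\qquad(t\le\rho_k).$$

Let $l\ge k$. We have $h_{l+1}(\sigma y)-h_l(\sigma y)\le-\delta\lambda\rho_l\|y\|$. By (2),

$$(E\beta)_{l+1}-(E\beta)_l\le-\tfrac14\lambda\rho_l\rho_\beta,$$

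with an additional term $-\frac54\rho_k^2\beta_k$ when $l=k$. Apart from this additional term, the last three terms of $a_l$ in (4) therefore decrease by at least $2\gamma\rho_lS_a$ from $l$ to $l+1$.

Set $Y_K=0$. Since $2\sum_{k\le r<l}\rho_r\ge\rho_k+\sum_{k<r\le l}\rho_r$, we get for $l>k$

$$a_l-a_k\le\rho_k\big(\sigma(2y_j+y_i)-\tfrac54\rho_k\beta_k-\gamma S_a\big)+\sum_{k<r\le l}\rho_r\big(6Y_r-\gamma\|y\|\big).$$

The first term is nonpositive by (6). The second is nonpositive by (7) and Abel summation. The inequality $b_l\le b_k$ follows by symmetry. ∎

### 4.3. Few early pairs are active

**Lemma 4.3.** *In a $k$-state, every index $l$ with $\alpha_l+\beta_l>0$ satisfies $\rho_l\le C_2\,d_l^{3/2}\min\{S_a,S_b\}$, for an absolute constant $C_2$.*

*Proof.* By symmetry, assume that the minimum is $S=S_a$. Then $\|y\|$, $\rho_\beta$, $\operatorname{med}\alpha$ and $\operatorname{med}\beta$ are at most $2S$.

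*Step 1.* Let $l$ be the least index with $\alpha_l>0$. We claim that

$$\rho_l\le C(\rho_\beta+\|y\|/\sqrt\lambda).\tag{9}$$

This is clear if $l=k$, so let $l<k$. Checking the cases $r<l$, $r=l$ and $r>l$ in (2) gives

$$E_{lr}-E_{kr}\le-\tfrac14\rho_l^2+3\rho_l\rho_r\qquad(r\le k).$$

Since $\xi_\zeta(\alpha)=0$ for $\zeta\ge\rho_l/2$, (8) gives $\phi_\alpha(\rho_k)-\phi_\alpha(\rho_l)\le2\delta\rho_l^2$. Also $\|p_l-p_k\|\le C\rho_l/\sqrt\lambda$ and $h_l(\sigma y)\le\delta\rho_l(\rho_l+2\|y\|)$. Hence

$$0\le a_l-a_k\le-(\tfrac14-3\delta)\rho_l^2+C\rho_l(\rho_\beta+\|y\|/\sqrt\lambda),$$

which proves (9). In particular $\rho_\alpha\le CS/\sqrt\lambda$. The symmetric form of (9) then shows that $\rho_l\le CS/\sqrt\lambda$ on the supports of both $\alpha$ and $\beta$. For any fixed $c_0>0$, this proves the lemma for the indices with $d_l^2\lambda>c_0$.

*Step 2.* Let $\alpha_l>0$ and $d=d_l$. Assume that $d^2\lambda\le c_0$, with $c_0$ small, and that $\rho_l>2S$. Set $l'=l-d$. Then

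$$\kappa_l-\kappa_{l'}\ge\frac1{8d},\qquad0\le\rho_{l'}-\rho_l\le2d\lambda\rho_l,\qquad\rho_{l'}^2\le\tfrac43\rho_l^2.$$

By (2), $E_{lr}-E_{l'r}\le0$ for $r\le l$, while

$$E_{lr}-E_{l'r}\le-\frac{\rho_l^2}{8d}+Cd\lambda\rho_l^2\qquad(r>l).$$

Since $\operatorname{med}\beta<\rho_l$, the indices $r>l$ carry at least half of the mass of $\beta$. We also have $h_l\le h_{l'}$ and $\|p_l-p_{l'}\|\le C\sqrt d\rho_l$. Finally, (8) gives $\phi_\alpha(\rho_{l'})-\phi_\alpha(\rho_l)\le Cd\lambda\rho_l^2$. Therefore

$$0\le a_l-a_{l'}\le-\frac{\rho_l^2}{16d}+Cd\lambda\rho_l^2+C\sqrt d\,\rho_lS.$$

For $c_0$ small enough, this yields $\rho_l\le Cd^{3/2}S$. The same argument applies to $\beta$, since $\operatorname{med}\alpha\le2S$. ∎

For $R\ge1$, define the deterministic set

$$J(R)=\{l\le k\mid\rho_l\le C_2d_l^{3/2}R\rho_k\}.$$

It contains at most $1+(d\lambda)^{-1}\ln(C_2d^{3/2}R)$ indices with $d_l=d$. Summing over the powers of two $d\le n$, we obtain

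$$|J(R)|\le C\big(\ln n+\lambda^{-1}\ln(2R)\big).\tag{10}$$

This bound does not grow with $k$, which is what preserves the full factor $\ln(1/\varepsilon)$.

### 4.4. The newest pair

**Lemma 4.4.** *Fix the pairs $0,\dots,k-1$ and a query $Q$ of rank $m$. With probability at least $\frac12-C/\Gamma$ over the pair $k$, every $k$-state for $Q$ satisfies (6).*

*Proof.* Write $(i,j)=(i_k,j_k)$, $\rho=\rho_k$ and $q=e_j-e_i$. The event $N_{ii}\le N_{jj}$ has probability at least $\frac12$, and it is invariant under the symmetry. It thus suffices to show that the probability that this event holds and the first inequality of (6) fails is at most $C/\Gamma$. Assume from now on that $N_{ii}\le N_{jj}$.

*Step 1: a reference state.* In $\mathcal L$, replace $p_k$ by $\bar p_k=p_k-\rho q$, $w_k$ by $\bar w_k=w_k+\rho q$, and $E_{kk}$ by $E_{kk}+2\rho^2$. Keep $\bar p_l=p_l$ and $\bar w_l=w_l$ for $l<k$. (In the symmetric argument, $E_{kk}$ is left unchanged, which moves the term $2\rho^2$ below from $\bar a$ to $\bar b$.) These data do not involve $(i,j)$. Fix a $k$-state for $Q$ with these data, marked by the superscript $0$.

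Let $(y,\alpha,\beta)$ be a $k$-state for the true data. With the modified data, the same triple produces

$$\bar x=x-\rho\alpha_kq,\qquad\bar s=s+\rho\beta_kq,$$

$$\bar a=a-(\rho\sigma\langle q,y\rangle-2\rho^2\beta_k)1_k,\qquad\bar b=b+\rho\tau\langle q,y\rangle1_k.$$

By (1), $\langle x-x^0,s-s^0\rangle\le0$. By the definition of a state, $\langle\alpha-\alpha^0,a-a^0\rangle\ge0$ and $\langle\beta-\beta^0,b-b^0\rangle\ge0$. Insert these three facts in (5), written for the modified data. As $q$ is orthogonal to all $\bar p_l$ and $\bar w_l$, we get

$$\begin{aligned}\|y-y^0\|^2&\le\rho(\tau\beta_k^0-\sigma\alpha_k^0)\langle q,y\rangle+\rho(\sigma^0\alpha_k-\tau^0\beta_k)\langle q,y^0\rangle+2\rho^2\alpha_k^0\beta_k\\&\le2\rho\big(|\langle q,y\rangle|+|\langle q,y^0\rangle|+\rho\beta_k\big).\end{aligned}\tag{11}$$

In particular, $\|y^0\|\le C(\rho+\|y\|)\le CS_a$.

*Step 2: a decomposition.* Set

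$$G=\tau N+\sigma(I-N),\qquad v=\rho\,G^{-1}\big(\beta_k(I-N)-\alpha_kN\big)q,\qquad\eta=y-y^0-v.$$

Let $R$ be the least power of two such that $R\rho\ge S_a$, so that $R\rho\le2S_a$. By (1) and Lemma 4.3, $G\eta$ belongs to

$$U_R=V+\operatorname{span}\{y^0,Ny^0\}+\operatorname{span}\{N\bar p_l,\ (I-N)\bar w_l\mid l\in J(R)\}.$$

For each fixed $R$, this subspace does not depend on $(i,j)$. Let $\Pi_R$ be the orthogonal projector onto it, and set, for each coordinate $\iota$,

$$\Lambda_\iota=\sum_{R=1,2,4,\dots}R^{-1}\sum_{t\ge0}2^{-t}\|\Pi_RN^te_\iota\|^2.$$

Since $\sum_\iota\|\Pi_RN^te_\iota\|^2\le\dim U_R$, (10) gives

$$\sum_\iota\Lambda_\iota\le C(m+\ln n+1/\lambda).\tag{12}$$

We have $G^{-1}=\sigma^{-1}\sum_{t\ge0}(1-\tau/\sigma)^tN^t$, with $|1-\tau/\sigma|\le\frac12$, and $\|G\eta\|\le2\|\eta\|$. The Cauchy–Schwarz inequality yields

$$\eta_\iota^2\le8R\Lambda_\iota\|\eta\|^2.\tag{13}$$

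*Step 3: the sign of the response.* Let $M=G^{-1}N$ and $\vartheta=\sigma\alpha_k+\tau\beta_k\le3$. Then

$$\sigma v=\rho(\beta_kq-\vartheta Mq),\qquad0\preceq N-M\preceq N/50.$$

It follows that $\|Mq\|^2\le\langle q,Mq\rangle\le4N_{jj}$, and that

$$\langle2e_j+e_i,Mq\rangle=2M_{jj}-M_{ii}-M_{ij}\ge\tfrac12N_{jj}-|N_{ij}|.\tag{14}$$

Set

$$Z=\rho(\beta_k+\vartheta N_{jj}),\qquad Y=|y_i^0|+|y_j^0|,\qquad H=|\eta_i|+|\eta_j|.$$

Then $\|v\|^2\le C\rho Z$ and $|\langle q,v\rangle|\le4Z$. Thus (11) gives $\|\eta\|^2\le C\rho(Y+Z+H)$. By (13),

$$H^2\le CS_a(\Lambda_i+\Lambda_j)(Y+Z+H),$$

and Young's inequality gives $H\le\frac1{39}(Y+Z)+CS_a(\Lambda_i+\Lambda_j)$. Using (14), we obtain

$$\sigma(2y_j+y_i)-\tfrac54\rho\beta_k\le3(Y+H)-\tfrac14Z+3\rho|N_{ij}|\le CS_aX,$$

where, with the convention $0/0=0$,

$$X=\frac{|y_i^0|+|y_j^0|}{\|y^0\|}+\Lambda_i+\Lambda_j+|N_{ij}|.$$

The variable $X$ does not depend on the chosen state. The pair $(i,j)$ is uniform among at least $n/2$ unused coordinates, and the squared entries of $N$ sum to at most $n$. Together with (12), this gives

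$$\mathbb EX\le C(n^{-1/2}+m/n)=C\lambda/\Gamma.$$

Markov's inequality completes the proof. ∎

### 4.5. Proof of Theorem 3.1 (i)

*The late pairs.* Fix the pairs $0,\dots,k$ and a $k$-state. Let $D$ be the least value of $l-k$ for which (7) fails, with $D=0$ if it never fails. We claim that, for $\Gamma$ large,

$$\mathbb ED\le C/\Gamma^2.\tag{15}$$

Assume that $y\ne0$, and let $W_r=6Y_r/(\gamma\|y\|)$. Given the previous pairs, the law of $(i_r,j_r)$ is at most five times the uniform law on $\{1,\dots,n\}^2$. By quantile coupling, there are i.i.d. variables $\hat W_r\ge W_r$ such that

$$\mathbb E\hat W_r^2\le\frac{C}{\lambda^2n}\le\frac{C}{\Gamma^2}.$$

By the definition of $D$, we have $D\le2\sup_{l\ge k}\sum_{k<r\le l}(\hat W_r-\frac12)$. Kingman's inequality [13] states that a random walk with i.i.d. increments of mean $-\theta<0$ and variance $\varsigma^2$ has expected supremum at most $\varsigma^2/(2\theta)$. This proves (15).

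*A simulation.* Fix the random seed of a method which makes $T$ queries. Append an evaluation at its output, followed by arbitrary evaluations. We maintain a list of tentative answers, initially empty. At each stage $k=0,\dots,K-1$, do the following.

1. Feed the list to the method and obtain the next query. This query depends only on the pairs $0,\dots,k-1$.
2. Reveal the pair $k$. Select a $k$-state for the query by a fixed rule, and append $(x,\mathcal L(x,\alpha,y;\beta,z))$ to the list.
3. Say that the new entry *fails* if it violates (6). Say that an entry created at an earlier stage *fails* if its condition (7) is violated for $l=k$. If some entry fails, delete the earliest failing entry and all those which follow it.

At the end, all remaining entries come from valid states, by Lemma 4.2. By Lemma 4.1 (ii) and induction, they are the first answers of the true run on $f$.

A violation of (6) deletes one entry. A first violation of (7) after a delay $D\ge1$ deletes at most $D+1\le2D$ entries. By Lemma 4.4 and (15), the final list has expected length at least $K(\frac12-C/\Gamma)$. Fix $\Gamma$ so that this is at least $7K/16$. Since the length is at most $K$, it is at least $K/16$ with probability at least $2/5$.

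Suppose that $T+1\le K/16$. On this event, the evaluation at the output is answered by a valid state. By Lemma 4.1, the output is then either infeasible or has a gap of at least $\rho_K^2/5$. Averaging over the seed, we find a fixed choice of the pairs for which this happens with probability at least $2/5>1/3$.

*Choice of $K$.* Take

$$K=\Big\lfloor\min\Big\{\frac n4,\ \frac{\ln(1/\varepsilon)}{8\lambda}\Big\}\Big\rfloor.$$

For suitable $c$, $\varepsilon_0$ and $n_0$, Condition 3.1 holds, $K\ge32$, and

$$\rho_K^2\ge e^{-4\lambda K}\ge\sqrt\varepsilon>5C_1\varepsilon.$$

By Lemma 4.1 (iii), the function $x\mapsto f(3x/\lambda)/C_1$ is admissible for $\mathcal P_0$. Therefore $T_m(n,\varepsilon)>K/32$. ∎

### 4.6. Proof of Theorem 3.1 (ii)

Let $f$ now be any admissible function. Let $B$ be the logarithmic barrier of the $\nu=n+1$ constraints of $\mathcal C$, which is minimized at $x_c$. Set

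$$\Psi_t=t(f-f^*)+B-B(x_c),\qquad F(t)=\min\Psi_t.$$

Moving a solution towards $x_c$ by the fraction $\nu/(\nu+t)$ shows that

$$0\le F(t)\le\nu+\nu\ln(1+t/\nu).$$

We recall the proximal Newton step of [14]. At an interior point $x$, let $A=\nabla^2B(x)$ and

$$x^+=\operatorname*{arg\,min}_{x'}\ tf(x')+\langle\nabla B(x),x'\rangle+\tfrac12\|x'-x\|_A^2,\qquad r=\|x^+-x\|_A.$$

This is one query of rank zero. Let $\omega(r)=r-\ln(1+r)$ and $\omega_*(r)=-r-\ln(1-r)$. By [15, Theorems 4.1.7 and 4.1.8], the quantity $B(x')-B(x)-\langle\nabla B(x),x'-x\rangle$ is at least $\omega(\|x'-x\|_A)$, and at most $\omega_*(\|x'-x\|_A)$ when $\|x'-x\|_A<1$. The optimality condition for $x^+$ then has two consequences.

- The damped step $x+(x^+-x)/(1+r)$ decreases $\Psi_t$ by at least $\omega(r)$.
- If $r\le\frac14$, then $\Psi_t(x^+)-F(t)\le2\omega_*(r)\le1$.

Hence a point with gap at most one for $\Psi_t$ is reached from $x$ in at most $C(1+\Psi_t(x)-F(t))$ queries.

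Let $\varrho=1+\nu^{-1/2}$, $t_j=\nu(\varrho^j-1)$ and $x_0=x_c$. Obtain $x_{j+1}$ from $x_j$ by this procedure, with $t=t_{j+1}$. Put $F_j=F(t_j)$. Comparing $\Psi_{t_j}(x_j)$ with $\Psi_{t_{j-1}}(x_j)$ gives

$$(t_j-t_{j-1})(f(x_j)-f^*)\le F_j-F_{j-1}+1.$$

Thus, for $j\ge1$,

$$\Psi_{t_{j+1}}(x_j)-F_{j+1}\le3+\varrho(F_j-F_{j-1})-(F_{j+1}-F_j).$$

For $j=0$, the left-hand side is at most $\sqrt\nu-F_1$. Since $F$ is nondecreasing, the sum over $j<J$ is at most

$$3J+\sqrt\nu+F_J/\sqrt\nu\le4J+2\sqrt\nu.$$

Finally, $f(x_J)-f^*\le(F_J+1)/t_J\le\varepsilon$ for $J=\lceil C\sqrt\nu\ln(1/\varepsilon)\rceil$. ∎

## 5. CONCLUSION

For large $n$ and $e^{-\sqrt n}\le\varepsilon\le\varepsilon_0$, minimizing a general convex function over the simplex takes $\Theta(\sqrt n\ln(1/\varepsilon))$ variable metric proximal steps. Randomization, arbitrary metrics and the exact treatment of $\sqrt n$ linear constraints per step can only improve the constant. The result counts oracle calls, and it does not apply to methods which exploit an explicit formula for $f$. The two bounds do not match when $m$ is much larger than $\sqrt n$, or when $\ln(1/\varepsilon)$ is much larger than $\sqrt n$. Determining the complexity in these regimes is left open.

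## 6. REFERENCES

[1] M.-C. Corbineau, E. Chouzenoux, and J.-C. Pesquet, "PIPA: A new proximal interior point algorithm for large-scale convex optimization," in *Proc. IEEE ICASSP*, 2018.

[2] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, "An inexact proximal path-following algorithm for constrained convex minimization," *SIAM Journal on Optimization*, vol. 24, 2014.

[3] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, "A single-phase, proximal path-following framework," *Mathematics of Operations Research*, vol. 43, 2018.

[4] A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming*, vol. 113, 2008.

[5] X. Allamigeon, S. Gaubert, and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," in *Proc. STOC*, 2022.

[6] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

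[7] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," in *Proc. NeurIPS*, 2020.

[8] D. Adil, B. Bullins, A. Jambulapati, and A. Sidford, "Convex optimization with $p$-norm oracles," arXiv:2410.24158, 2024.

[9] D. Garber, "Complexities of weak proximal oracle methods for composite convex optimization," arXiv:2609.24423, 2026.

[10] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, 1994.

[11] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *Journal of Complexity*, vol. 68, 2022.

[12] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, vol. 115, 1966.

[13] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[14] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, "Composite self-concordant minimization," *Journal of Machine Learning Research*, vol. 16, 2015.

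[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
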